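\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{What do Singular Values Say About\\ Entrywise Low Rank Approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Udell and Townsend showed that every $n\times n$ matrix $X$ is within
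$\epsilon\|X\|_2$, in every entry, of a matrix of rank
$\mathcal O(\epsilon^{-2}\log n)$. We determine how far this can be improved,
even if all the singular values of $X$ may be used. For every list of singular
values and every rank $r$, we give an explicit formula for the largest possible
entrywise distance to the matrices of rank $r$. The formula is correct up to an
absolute constant factor, with no logarithmic gap and no slack in the rank, and
so is a worst-case Eckart--Young theorem for the maximum norm. In particular,
some orthogonal matrices need rank of order $\epsilon^{-2}\log n$ whenever
$n^{-0.49}\le\epsilon\le c$. This removes a factor $\log(1/\epsilon)$ from the
lower bound known for the identity matrix.
\end{abstract}

\section{Introduction}
The usual way to decide whether a matrix can be compressed is to look at its
singular values $\sigma_1\ge\sigma_2\ge\cdots$. In the spectral norm they settle
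the matter: the distance to the matrices of rank $r$ is $\sigma_{r+1}$. For a
table of data, a more relevant distance is often
\[
d_r(X)=\min_{\rank(Y)\le r}\|X-Y\|_{\max},\qquad \|X\|_{\max}=\max_{i,j}|X_{ij}|.
\]
The truncated singular value decomposition gives $d_r(X)\le\sigma_{r+1}$.
Udell and Townsend~\cite[Thm.~1.0]{UT} begin their explanation of low rank
structure in data with a bound of a different kind,
\begin{equation}\label{eq:UT}
d_r(X)\le C\sigma_1\sqrt{\log(n)/r},\qquad X\in\R^{n\times n},
\end{equation}
which needs no decay at all. Neither bound implies the other, and each uses just
one singular value. We ask for the best bound that uses all of them.

Our first result concerns the spectral norm alone.

\begin{theorem}\label{thm:flat}
For all integers $1\le r<n$,
\[
\max\bigl\{d_r(X):X\in\R^{n\times n},\ \|X\|_2\le1\bigr\}
\asymp\min\Bigl\{1,\sqrt{\log(n/r)/r}\Bigr\},
\]
and the lower bound holds for an orthogonal matrix.
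\end{theorem}

Thus the rank $\lceil72\log(2n+1)/\epsilon^2\rceil$ of~\cite{UT} is optimal up to
a constant factor for $n^{-0.49}\le\epsilon\le c$. The best earlier lower bound
that we know of is of order $\epsilon^{-2}\log n/\log(1/\epsilon)$~\cite{Alon}.
When $\epsilon$ is a power of $1/n$, that bound does not show that the logarithm
is needed at all.

For a general spectrum the answer involves the harmonic sums
\begin{equation}\label{eq:h}
h_i=(\sigma_1^{-1}+\cdots+\sigma_i^{-1})^{-1},\qquad h_0=\infty.
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that the largest value of $d_r(X)$
over matrices with nonzero singular values $\sigma_1,\dots,\sigma_n$ is, up to an
absolute constant factor,
\begin{equation}\label{eq:Phi}
\Phi_r(\sigma)=\max_{0\le i\le r<k\le n}\ \min\left\{\sigma_k,\ \
\sqrt{h_i\sigma_k},\ \ h_i\sqrt{k-r},\ \
\sigma_k\sqrt{\frac{1}{r-i}\log\frac{k-i}{r-i}}\right\},
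\end{equation}
where the last term is $\infty$ if $i=r$. One consequence is
$d_r(X)\le C\sqrt{h_r\sigma_{r+1}\log n}$, which contains~\eqref{eq:UT} because
$h_r\le\sigma_1/r$. In words:
\begin{center}
\emph{``Entrywise, the singular values one keeps matter as well as those one discards.''}
\end{center}

The lower bound comes from direct sums of random sparse matrices, which we
analyze by an entropy argument. The upper bound comes from a random subspace,
built from a Gaussian matrix that has been slightly deformed so that many linear
functions of it are bounded. Section~\ref{sec:background} lists the results we
quote and Section~\ref{sec:related} discusses earlier work. The main theorem is
proved in Section~\ref{sec:main}. Section~\ref{sec:examples} evaluates the formula
in examples, including Theorem~\ref{thm:flat}.

All matrices are real and logarithms are natural. We write $\|v\|$ for the
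Euclidean norm, and $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms.
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Background material}\label{sec:background}
Apart from textbook properties of entropy and of log-concave functions, the
proofs rely on the following results.

\subsection{The $\epsilon$-rank}
As in~\cite{UT}, $\rank_\epsilon(X)$ is the least $r$ with $d_r(X)\le\epsilon$.
It does not increase on passing to a submatrix.

\begin{lemma}[A consequence of John's theorem; see~\cite{LMSS}]\label{lem:john}
If $\rank(Y)\le r$, then $Y=AB^T$, where $A$ and $B$ have $r$ columns and all
their rows have squared norm at most $\sqrt r\,\|Y\|_{\max}$.
\end{lemma}

\begin{lemma}[{Alon and Klartag~\cite[Thm.~1.2]{AK}}]\label{lem:AK}
Let $Q\in\R^{n\times n}$ have entries $a_i^Tb_j$ with $\|a_i\|,\|b_j\|\le1$.
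Then $\rank_\epsilon(Q)\le C\epsilon^{-2}\log(2+\epsilon^2n)$ for $0<\epsilon<1$.
\end{lemma}

\begin{lemma}[Marcus, Spielman, and Srivastava~\cite{MSS}]\label{lem:MSS}
If a square $0$--$1$ matrix has exactly $d$ ones in each row and column, then its
entries can be given signs so that its spectral norm is at most $2\sqrt d$.
\end{lemma}

\subsection{Gaussian inequalities}
Let $g$ be a standard Gaussian vector and $\Gamma$ a standard Gaussian matrix.
The width of a set $S$ is $w(S)=\E\sup_{y\in S}|y^Tg|$, with $w(\emptyset)=0$.
For (G1)--(G3) see~\cite{LT,Gordon}.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Concentration.} If $F$ is $\lambda$-Lipschitz, then
$\mathrm{Var}\,F(g)\le\E\|\nabla F(g)\|^2$ and
$\Prob\{F(g)\ge\E F(g)+u\}\le e^{-u^2/2\lambda^2}$ for $u\ge0$. For $N$ such
functions, $\E\max_iF_i(g)\le\max_i\E F_i(g)+\lambda\sqrt{2\log N}$.
\item \emph{Sudakov.} A bounded set $S$ contains a $\rho$-net of itself with at
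most $\exp(Cw(S)^2/\rho^2)$ points.
\item \emph{Chevet.} For any matrix $B$,
$\E\sup_{y\in S}\|B\Gamma y\|\le\|B\|_F\sup_{y\in S}\|y\|+\|B\|_2\,w(S)$.
\item \emph{Maurey and Pisier}~\cite{Pisier}. If $\Delta:\R^d\to\R^d$ is
$1$-Lipschitz and $\E\Delta(g)=0$, then every seminorm $N$ satisfies
$\E N(\Delta(g))\le\frac\pi2\E N(\nabla\Delta(g)g')\le\frac\pi2\E N(g)$, where
$g'$ is an independent copy of $g$.
\item \emph{\v Sid\'ak}~\cite{Sidak}.
$\Prob\{|a_i^Tg|\le t_i\text{ for all }i\}\ge\prod_i\Prob\{|a_i^Tg|\le t_i\}$.
\item \emph{Gordon}~\cite{Gordon}. Let $F(y,p)$ and $F'(y,p)$ be continuous
centered Gaussian processes on a product of compact sets. Suppose that
$\E F(y,p)F(\tilde y,\tilde p)\ge\E F'(y,p)F'(\tilde y,\tilde p)$, with equality
when $y=\tilde y$. Then
$\Prob\{\min_y\max_pF\ge t\}\ge\Prob\{\min_y\max_pF'>t\}$. (The compact case
follows from the finite case by approximation.)
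\item \emph{Caffarelli}~\cite{Caffarelli,FGP}. A compactly supported probability
measure with a log-concave density relative to the law of $g$ is the law of
$\psi(g)$, where $\psi$ is $1$-Lipschitz and is the gradient of a convex function.
\end{enumerate}

\section{Related work}\label{sec:related}
We are not aware of an earlier two-sided estimate for the worst entrywise error
of matrices with an arbitrary prescribed spectrum. The closest results are
the following.

\subsection{Upper bounds}
Bounds like~\eqref{eq:UT} follow from the Johnson--Lindenstrauss lemma and appear
in~\cite{SS,ALSV,UT}. Lemma~\ref{lem:AK}, or the Garnaev--Gluskin theorem on
widths~\cite{GG}, improves $\log n$ to $\log(n/r)$ for $r\le n/2$, so in that
range the upper bound in Theorem~\ref{thm:flat} is known. Jain~\cite{Jain}
recently obtained the corresponding improvement of the Johnson--Lindenstrauss
lemma itself. Budzinskiy refined~\eqref{eq:UT} for incoherent matrices and tested
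its sharpness numerically~\cite{Bud1}. He also examined the latent variable
models of~\cite{UT}, which we do not treat here~\cite{Bud2}.

The theory of cross approximation gives entrywise bounds in terms of singular
values for approximants built from rows and columns. Examples are
$(r+1)\sigma_{r+1}$, due to Goreinov and Tyrtyshnikov, and
$(r+1)(\sum_{k\le r+1}\sigma_k^{-2})^{-1/2}$, due to de~Hoog and Hegland. The
second uses the leading singular values, but neither goes below $\sigma_{r+1}$.
Ullrich~\cite{Ullrich} reviews and extends these results. The proof of his
Proposition~9 finds the order of $d_r$ for the matrix $\diag(k^{-p})$.

\subsection{Lower bounds}
Alon~\cite{Alon} proved that the identity has $\epsilon$-rank at least
$c\epsilon^{-2}\log n/\log(1/\epsilon)$ for $1/(2\sqrt n)\le\epsilon<1/4$.
Milo~\cite{Milo} recently proved a version for triangular matrices, with the
same logarithmic gap. Larsen and Nelson~\cite{LN} and Alon and Klartag~\cite{AK}
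removed the gap for Euclidean embeddings by counting arguments. Their results do
not give Theorem~\ref{thm:flat}, for two reasons. Their approximants are Gram
matrices of vectors of bounded length, whereas a general approximant has only the
factorization of Lemma~\ref{lem:john}. Also, their hard Gram matrices are not
bounded in spectral norm. The second obstacle applies to the lower bound
of~\cite{GG} as well, which concerns a matrix whose rows fill out a sphere.

\subsection{Sources of the methods}
Counting sparse patterns comes from~\cite{LN}, and randomly perturbing a
factorization from~\cite{AK}. Geometric weights also lead to a telescoping bound
in~\cite{Milo}, there for determinants. Geometrically weighted random series and
the Cram\'er--Rao inequality are used for a different purpose in~\cite{Harge}.
Our upper bound extends the classical combination of \v Sid\'ak's inequality with
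a random subspace, used for example in~\cite{AK}. The squared cosine in
Lemma~\ref{lem:clip} is the classical density of least Fisher information on an
interval (see~\cite{Huber}). Gordon's inequality is applied blockwise
in~\cite{ABGVH}, and our grouping of singular values imitates the discretizing
sequences of interpolation theory~\cite{BK}.

\section{The singular values determine the worst entrywise error}\label{sec:main}

\begin{definition}
Let $\sigma=(\sigma_1\ge\cdots\ge\sigma_n>0)$ and $1\le r<n$. We write
$E_r(\sigma)$ for the supremum of $d_r(X)$ over all matrices $X$, of any
dimensions, whose nonzero singular values are $\sigma_1,\dots,\sigma_n$.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\sigma$ and $1\le r<n$,
\[
c\,\Phi_r(\sigma)\le E_r(\sigma)\le C\,\Phi_r(\sigma),
\]
with $\Phi_r$ as in~\eqref{eq:Phi}. The lower bound holds for an $n\times n$ matrix.
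\end{theorem}

We first construct sparse matrices of large $\epsilon$-rank, and then plant them
in a matrix with the given spectrum. This proves the lower bound. The upper
bound is independent of it and occupies Sections~\ref{sec:lemmas}
and~\ref{sec:upper}.

\subsection{Sparse matrices of large $\epsilon$-rank}

\begin{lemma}\label{lem:sparse}
There are absolute constants $c_0,C_0>0$ with the following property. For all
integers $d\ge1$ and $n\ge C_0d$ there is a matrix $P\in\{0,\pm1\}^{n\times n}$,
with at most $d$ nonzero entries in each row and column, such that
\[
\|P\|_2\le2\sqrt d,\qquad \rank_{1/3}(P)\ge c_0\,d\log(n/d).
\]
\end{lemma}

A random such matrix carries about $d\log(n/d)$ bits per row. We would like to
say that a rank $r$ approximation carries only $\mathcal O(r)$ bits per row.
Rounding its factors does not show this, because they cannot be rounded to a
constant number of digits. Instead we use many diagonal blocks and superpose
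their factors, like the digits of a number in base $30$. The cost of high
precision is then paid only once.

\begin{proof}
By padding with zeros, we may assume $n=dp^2$, where $p$ is an integer larger than
a suitable absolute constant. Put $\nu=dp$. Consider all $d\times d$ arrays of
$p\times p$ permutation matrices, and fix a signing of each as in
Lemma~\ref{lem:MSS}. This gives a family $\mathcal F$ of $\nu\times\nu$ matrices with
\[
\log|\mathcal F|=d^2\log p!\ge\nu d\log(p/e).
\]
Let $P=P_1\oplus\cdots\oplus P_p$, where the $P_k$ are independent and uniform in
$\mathcal F$. Every value of $P$ has the required sparsity and norm. Let $r$ be
the maximum of $d$ and of $\rank_{1/3}(P)$ over all values of $P$, so that
$d\le r\le n$. It suffices to prove $r\ge\frac18d\log(p/e)$, since this
exceeds $d$.

\emph{Step 1: a random factorization.}
Given $n$ vectors $b_j\in\R^r$ of norm at most $2r^{1/4}$, consider the set
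\[
\mathcal K=\bigl\{x\in\R^r:\ \|x\|_\infty\le\tfrac12r^{-1/4},\
|b_j^Tx|\le\tfrac1{40}\text{ for all }j\bigr\}.
\]
Let $\theta=r^{-1/4}/(120p)$. By Chebyshev's inequality, $\theta g$ violates each
of these at most $2n$ constraints with probability at most $1/(2p^2)$. By (G5),
$\Prob\{\theta g\in\mathcal K\}\ge4^{-n/p^2}\ge4^{-r}$. The density of $\theta g$
is at most $(2\pi\theta^2)^{-r/2}$, so $\mathcal K$ has volume at least
$(\theta/2)^r$. The ball $\mathcal B\subset\R^r$ of radius $4r^{1/4}$ has volume at
most $(Cr^{-1/4})^r$. Hence
\begin{equation}\label{eq:vol}
\mathrm{vol}(\mathcal K)\ge e^{-\lambda r}\,\mathrm{vol}(\mathcal B),\qquad\lambda=\log(Cp).
\end{equation}

For each value of $P$, use Lemma~\ref{lem:john} to fix $\bar A,\bar B\in\R^{n\times r}$
with rows of norm at most $1.2r^{1/4}$ and $\|P-\bar A\bar B^T\|_{\max}\le1/3$.
Form $A$ by adding to the rows of $\bar A$ independent uniform points of the set
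$\mathcal K$ defined by the rows of $\bar B$. Then form $B$ by adding to the rows of
$\bar B$ independent uniform points of the set $\mathcal K$ defined by the rows
of $A$. The rows of $A$ and $B$ have norm at most $2r^{1/4}$, and
\begin{equation}\label{eq:AB}
\|P-AB^T\|_{\max}\le\tfrac13+\tfrac2{40}<0.39.
\end{equation}
Let $Z_k=(A_k,B_k)$ consist of the rows of $A$ and $B$ that belong to the $k$th
block. It is a random vector of dimension $\kappa=2\nu r$.

\emph{Step 2: choosing blocks.}
Write $H$ for Shannon entropy, $\cH$ for differential entropy, and $\cI$ for mutual
information. Put $v=2\nu\log\mathrm{vol}(\mathcal B)$. A random vector supported in
$\mathcal B^{2\nu}$ has differential entropy at most $v$. For a set $T$ of blocks,
\eqref{eq:vol} gives
\begin{equation}\label{eq:ent}
|T|v\ge\cH(Z_T)\ge\cH(Z_T\mid P)\ge\cH(A_T\mid P)+\cH(B_T\mid A,P)\ge|T|(v-\kappa\lambda).
\end{equation}
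As the $P_k$ are independent,
$\sum_k\cI(P_k;Z_T)\le\cI(P;Z_T)\le|T|\kappa\lambda$. Let $m=\lfloor\sqrt p\rfloor$.
Choose $2m\le p/2$ blocks in turn, each time taking an unused block $k$ that
minimizes $\cI(P_k;Z_T)$, where $T$ is the set already chosen. This choice is
deterministic. After relabelling the chosen blocks as $1,\dots,2m$,
\begin{equation}\label{eq:fresh}
H(P_k\mid Z_{<k})\ge\log|\mathcal F|-4m\kappa\lambda/p,\qquad 1\le k\le2m.
\end{equation}
The $2m$ numbers $v-\cH(Z_k\mid Z_{<k})$ are nonnegative, and by~\eqref{eq:ent}
their sum is at most $2m\kappa\lambda$. So there is $t$ with $m<t\le2m$ and
\begin{equation}\label{eq:last}
\cH(Z_t\mid Z_{<t})\ge v-2\kappa\lambda.
\end{equation}

\emph{Step 3: superposition.}
For $k\le t$ put $W_k=\sum_{l=k}^t30^{k-l}Z_l$, and write $W_k=(A',B')$.
By~\eqref{eq:AB}, all products $A_lB_{l'}^T$ have entries bounded by $1.39$, so
\[
\|P_k-A'B'^T\|_{\max}\le0.39+1.39\bigl((30/29)^2-1\bigr)<\tfrac12.
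\]
Thus the integer matrix $P_k$ is a function of $W_k$. It is also a function
of $Z_k$. For $k<t$ we have $W_k=Z_k+W_{k+1}/30$, and therefore
\[
H(P_k\mid Z_{<k})\le\cI(W_k;Z_k\mid Z_{<k})
=\cH(W_k\mid Z_{<k})-\cH(W_{k+1}\mid Z_{<k+1})+\kappa\log30.
\]
These entropies are finite by~\eqref{eq:last}, since conditioning on all of
$Z_{<t}$ can only decrease them. Now average over $k=1,\dots,t-1$. The right side
telescopes, $W_t=Z_t$, and $\cH(W_1)\le v$ because $W_1\in\mathcal B^{2\nu}$.
By~\eqref{eq:fresh} and~\eqref{eq:last},
\[
\log|\mathcal F|\le\kappa\Bigl(\log30+\frac{2\lambda}m+\frac{4m\lambda}p\Bigr)\le4\kappa=8\nu r
\]
for large $p$. Hence $r\ge\frac18d\log(p/e)$.
\end{proof}

\begin{remark}
The signs were used only to bound the norm. Together with Lemma~\ref{lem:AK}, the
proof shows that the largest $\frac13$-rank of an $n\times n$ $0$--$1$ matrix with at
most $d$ ones in each row and column is $\asymp d\log(n/d)$ for $n\ge C_0d$.
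\end{remark}

\subsection{The lower bound}
We begin with a weighted form of the standard Frobenius norm argument.

\begin{lemma}\label{lem:diag}
For $r<k\le n$ we have $d_r(\diag(\sigma))\ge h_k\sqrt{k-r}$.
\end{lemma}
\begin{proof}
Let $S=\diag(\sigma_1,\dots,\sigma_k)$ and suppose $\rank(S-E)\le r$. Then
$F=S^{-1/2}ES^{-1/2}$ fixes every vector in a subspace of dimension $k-r$. So
$\sqrt{k-r}\le\|F\|_F\le\|E\|_{\max}/h_k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $(i,k)$ attain the maximum in~\eqref{eq:Phi}, and scale so that $\sigma_k=1$.
Put $j=k-r$, $q=r-i$, and $t=\Phi_r(\sigma)^{-2}$. The four terms
in~\eqref{eq:Phi} give
\begin{equation}\label{eq:four}
t\ge1,\qquad 1/h_i\le t,\qquad 1/h_i\le\sqrt{jt},\qquad q=0\ \text{ or }\ q\le t\log(1+j/q).
\end{equation}
The last condition implies $q\le\sqrt{jt}$. Let $L$ be a large absolute constant.

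If $j\le L^4t$, then $1/h_k\le1/h_i+q+j\le(2+L^2)\sqrt{jt}$. Lemma~\ref{lem:diag}
gives $d_r(\diag(\sigma))\ge\Phi_r(\sigma)/(2+L^2)$, as required.

Suppose that $j>L^4t$, and put $\ell=\log(j/t)\ge1$. Either $q\le t$ or,
by~\eqref{eq:four}, $q\le t\log(1+j/t)$. In both cases $q\le2t\ell$. Let
\[
d=\lceil Lt\rceil,\qquad n'=\lfloor j/2\rfloor,\qquad\epsilon=1/(12\sqrt d).
\]
For large $L$ we have $n'/d\ge j/(6Lt)\ge\sqrt{j/t}\ge C_0$. Dividing the matrix of
Lemma~\ref{lem:sparse} by $2\sqrt d$ gives $R\in\R^{n'\times n'}$ with
\begin{equation}\label{eq:R}
\|R\|_2\le1,\qquad\rank_{2\epsilon}(R)\ge\tfrac12c_0Lt\ell.
\end{equation}

Next we plant $R$. Form $n'$ disjoint pairs from $\sigma_{r+1},\dots,\sigma_k$, all of
which are at least $1$. For a pair $(x,x')$, the product of a rotation with
$\diag(x,x')$ can have any upper left entry in $[0,1]$. Choose these entries to
be the singular values of $R$, and take the direct sum. After permuting rows and
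columns, and applying orthogonal maps to the first $n'$ of each, we have a matrix
whose upper left block is $R$. Let $X$ be its direct sum with the diagonal matrix
of the unused $\sigma_a$. Then $X$ is $n\times n$, has singular values $\sigma$,
and contains $S\oplus R$ as a submatrix, where $S=\diag(\sigma_1,\dots,\sigma_i)$.

Assume that $d_r(X)\le\epsilon$. Then there are blocks $E_{ab}$ with entries
bounded by $\epsilon$ such that
\[
\rank\begin{pmatrix}S-E_{11}&-E_{12}\\-E_{21}&R-E_{22}\end{pmatrix}\le r.
\]
The matrix $F=S^{-1/2}E_{11}S^{-1/2}$ has $\|F\|_F\le\epsilon/h_i\le\epsilon t$. So at most
$4\epsilon^2t^2\le t$ of its singular values exceed $\frac12$. Set these to zero to
obtain $F_1$. Replacing the upper left block by $S^{1/2}(\Id-F_1)S^{1/2}$ raises the
rank by at most $t$. Taking the Schur complement, we find
\[
\rank(R-E_{22}-Q)\le q+t,\qquad Q=(E_{21}S^{-1/2})\,(\Id-F_1)^{-1}S^{-1/2}E_{12}.
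\]
(If $i=0$, this holds with $Q=0$.) The rows of $E_{21}S^{-1/2}$ have norm at most
$\epsilon\sqrt t$, and the columns of the remaining factor have norm at most
$2\epsilon\sqrt t$. Apply Lemma~\ref{lem:AK} to $Q/(2\epsilon^2t)$ with accuracy
$1/(2\sqrt t)$. It approximates $Q$ to within $\epsilon^2\sqrt t\le\epsilon$ by a matrix
of rank at most $Ct\ell$. Hence $\rank_{2\epsilon}(R)\le Ct\ell$, with $C$ independent
of $L$. For large $L$ this contradicts~\eqref{eq:R}. Therefore
$d_r(X)>\epsilon\ge\Phi_r(\sigma)/(12\sqrt{2L})$.
\end{proof}

\subsection{Three lemmas for the upper bound}\label{sec:lemmas}
A union bound over the entries of a Gaussian matrix would cost a logarithm of its
size. The first lemma avoids this. It makes the entries bounded by a change that
is small in every direction.

\begin{lemma}[Clipping]\label{lem:clip}
Let $L$ be a matrix with $d$ columns and $\|L\|_2\le1$. There is a map
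$\psi:\R^d\to\R^d$ such that $\|L\psi(x)\|_\infty\le20\pi$ for all $x$, the map
$\Delta(x)=x-\psi(x)$ is $1$-Lipschitz, $\E\Delta(g)=0$, and
$\E(v^T\Delta(g))^2\le1/400$ for every unit vector $v$.
\end{lemma}

We call $\psi$ a \emph{clipping map} for $L$.

\begin{proof}
Let $w_i^T$ be the nonzero rows of $L$. By adding rows we may assume
$\sum_iw_iw_i^T=\Id$. Let $\phi(t)=\cos^2(t/40)$ for $|t|\le20\pi$ and $\phi(t)=0$
otherwise. This function is log-concave. Let $\xi$ have density
\[
\rho(x)\propto e^{-\|x\|^2/2}\prod_i\phi(w_i^Tx).
\]
The density $\rho$ is even and compactly supported, and has a Lipschitz gradient.

By Pr\'ekopa's theorem, $w_i^T\xi$ has a density $\phi\chi$ with $\chi$ even and
log-concave. Both $\phi$ and $\chi$ are nonincreasing in $|t|$, and $\phi$ has mean
$\frac12$ on $[-20\pi,20\pi]$. Chebyshev's integral inequality gives
\[
\E\frac1{\phi(w_i^T\xi)}=\int_{-20\pi}^{20\pi}\chi\le2\int_{-20\pi}^{20\pi}\phi\chi=2.
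\]
Let $v$ be a unit vector. Since $\int\partial_v^2\rho=0$ and $(-\log\phi)''=1/(800\phi)$,
\[
\int_{\rho>0}\frac{(\partial_v\rho)^2}\rho=\E\bigl[-\partial_v^2\log\rho(\xi)\bigr]
=1+\sum_i\frac{(w_i^Tv)^2}{800}\,\E\frac1{\phi(w_i^T\xi)}\le1+\frac1{400}.
\]
Applying Cauchy--Schwarz to $1=-\int(v^Tx)\,\partial_v\rho$ gives the Cram\'er--Rao bound
$\E(v^T\xi)^2\ge1-1/400$.

Let $\psi$ be the map from (G7) for which $\psi(g)$ has density $\rho$. By continuity
it takes all its values in the support of $\rho$, so $\|L\psi(x)\|_\infty\le20\pi$.
Its Jacobian $J$ is symmetric with eigenvalues in $[0,1]$ almost everywhere, so
$\Delta$ is $1$-Lipschitz. As $\rho$ is even, $\E\Delta(g)=0$. Gaussian integration by
parts and (G1) give
\[
\E(v^Tg)(v^T\psi(g))=\E\,v^TJv\ge\E\|Jv\|^2\ge\E(v^T\xi)^2.
\]
Expanding the square, $\E(v^T\Delta(g))^2\le1-\E(v^T\xi)^2\le1/400$.
\end{proof}

The second lemma says that a clipped Gaussian matrix still detects every vector in a
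set of small width, and does so in several blocks at once.

\begin{lemma}[Detection]\label{lem:detect}
There is an absolute constant $K\ge1$ with the following property. For $0\le m\le M$
let $\beta_m\ge\max\{M,1\}$, let $D_m$ be a positive diagonal matrix indexed by a
finite set $I_m$, and let $S_m$ be a compact set of unit vectors in $\R^{J_m}$. Assume
\[
\tr D_m=1,\qquad\|D_m\|_2\le1/(K\beta_m),\qquad w(S_m)\le4\sqrt{\beta_m}.
\]
Let $[V_0|\cdots|V_M]$ have orthonormal columns, those of $V_m$ being indexed by $I_m$.
Let $\psi$ be any clipping map on $\bigoplus_m\R^{I_m\times J_m}$, with the Frobenius
norm. Then some value $(G_0,\dots,G_M)$ of $\psi$ has this property: whenever
$\cM\subseteq\{0,\dots,M\}$, and a vector $z$ and nonzero vectors $y_m$ satisfy
\[
y_m/\|y_m\|\in S_m\quad\text{and}\quad V_m^Tz=D_mG_my_m\qquad(m\in\cM),
\]
we have $\sum_{m\in\cM}\|y_m\|\le80\pi\|z\|_1$.
\end{lemma}

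\begin{proof}
Let $\Gamma=(\Gamma_m)$ be standard Gaussian, $G=\psi(\Gamma)$, and
$\Delta_m=\Gamma_m-G_m$. Write $|x|_m=\|D_m^{1/2}x\|$ and
$\lambda_m=(K\beta_m)^{-1/2}$, so that $|x|_m\le\lambda_m\|x\|$. Call an event
\emph{likely} if it fails with probability at most $C(M+1)e^{-cK\max\{M,1\}}$, where $c$
and $C$ do not depend on $K$. For large $K$, any $2^{M+1}$ likely events have a
common point.

\emph{Step 1: the clipping error.}
For a unit vector $y$, the quantity $|\Delta_my|_m$ is a $\lambda_m$-Lipschitz function
of $\Gamma$. Its mean is at most $1/20$, by Lemma~\ref{lem:clip} and $\tr D_m=1$.
By (G2), $S_m$ has a $K^{-1/4}$-net $\mathcal N$ with
$\log|\mathcal N|\le C\beta_m\sqrt K$. By (G1),
$\E\max_{y\in\mathcal N}|\Delta_my|_m\le1/20+CK^{-1/4}$. The set $S'$ of vectors in
$S_m-S_m$ of norm at most $K^{-1/4}$ has width at most $8\sqrt{\beta_m}$. By (G4)
and (G3),
\[
\E\sup_{y\in S'}|\Delta_my|_m\le\tfrac\pi2\bigl(K^{-1/4}+8K^{-1/2}\bigr).
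\]
Add the two bounds and apply (G1) once more. For large $K$ it is likely that
\begin{equation}\label{eq:cliperr}
|\Delta_my|_m\le0.1\qquad\text{for all $m$ and all }y\in S_m.
\end{equation}

\emph{Step 2: the Gaussian part.}
Fix a nonempty $\cM$ such that $S_m\ne\emptyset$ for $m\in\cM$. All sums below are over
$\cM$. Let $\mathcal Y$ be the set of tuples $(y_m)$ of nonnegative multiples of
points of $S_m$ with $\sum\|y_m\|=1$. Let $\mathcal P$ be the set of tuples $(p_m)$
with $\|\sum V_mp_m\|_\infty\le20\pi$ and $|p_m|_m\le2$ for each $m$. Put $u_m=D_mp_m$,
so that $\|u_m\|\le2\lambda_m$. With independent standard Gaussian scalars $\zeta_m$ and
vectors $g_m,g_m'$, define on $\mathcal Y\times\mathcal P$
\[
F=\sum\bigl(u_m^T\Gamma_my_m+\zeta_m\|u_m\|\|y_m\|\bigr),\qquad
F'=\sum\bigl(\|y_m\|u_m^Tg_m+\|u_m\|y_m^Tg_m'\bigr).
\]
The covariance of $F$ minus that of $F'$ is
\[
\sum\bigl(\|u_m\|\|\tilde u_m\|-u_m^T\tilde u_m\bigr)
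\bigl(\|y_m\|\|\tilde y_m\|-y_m^T\tilde y_m\bigr).
\]
This is nonnegative and vanishes if $y=\tilde y$, so (G6) applies.

To bound $F'$, let $(p_m)$ be the image of $(g_m)$ under a clipping map for the matrix
with blocks $V_m$, $m\in\cM$. We have $\E|g_m|_m^2=1$ and $\E|g_m-p_m|_m\le1/20$. By
(G1), for large $K$ it is likely that for all $m\in\cM$,
\[
0.9\le|g_m|_m\le1.1,\qquad|g_m-p_m|_m\le0.1,\qquad2\lambda_m\sup_{y\in S_m}|y^Tg_m'|\le0.1.
\]
Then $p\in\mathcal P$ and $u_m^Tg_m\ge|g_m|_m(|g_m|_m-0.1)\ge0.72$. So
$F'(y,p)\ge0.62$ for all $y\in\mathcal Y$. By (G6) it is likely that
$\min_y\max_pF\ge0.6$. It is also likely that $2\lambda_m|\zeta_m|\le0.1$ for all $m$.
Hence it is likely that
\begin{equation}\label{eq:gauss}
\min_{y\in\mathcal Y}\max_{p\in\mathcal P}\sum p_m^TD_m\Gamma_my_m\ge0.5.
\end{equation}

\emph{Step 3: conclusion.}
Fix $\Gamma$ satisfying~\eqref{eq:cliperr}, and~\eqref{eq:gauss} for every such $\cM$.
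Let $z$ and $y_m$ be as in the statement, scaled so that $\sum\|y_m\|=1$. Take $p$
from~\eqref{eq:gauss}. Since $|p_m^TD_m\Delta_my_m|\le0.2\|y_m\|$,
\[
0.3\le\sum p_m^TD_mG_my_m=\Bigl(\sum V_mp_m\Bigr)^Tz\le20\pi\|z\|_1.\qedhere
\]
\end{proof}

The third lemma shares out the first $r$ singular values among groups of the
remaining ones. For $\alpha,\beta>0$ put
\[
\Lambda(\alpha,\beta)=\sum_{a=1}^r\min\Bigl\{\frac1{\alpha\sigma_a},\frac1\beta\Bigr\}.
\]
This is nonincreasing in each argument, and
$\Lambda(2\alpha,2\beta)=\frac12\Lambda(\alpha,\beta)$.

\begin{lemma}[Allocation]\label{lem:alloc}
Suppose that $\alpha_m>0$ and $\beta_m\ge1$, for $0\le m\le M$, satisfy
\[
\sum_{l\ge m}\alpha_l\le5\alpha_m,\qquad\sum_{l\le m}\beta_l\le5\beta_m,\qquad
\Lambda(\alpha_m,\beta_m)\ge50K.
\]
Then there are disjoint sets $I_m\subseteq\{1,\dots,r\}$ and positive diagonal matrices
$D_m$ indexed by $I_m$ such that, with $\Sigma_m=\diag(\sigma_a:a\in I_m)$,
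\[
\tr D_m=1,\qquad\|D_m\|_2\le1/(K\beta_m),\qquad\|\Sigma_mD_m\|_2\le1/\alpha_m.
\]
\end{lemma}

\begin{proof}
Let $v_m(a)=\min\{1/(\alpha_m\sigma_a),1/\beta_m\}$. It suffices to find disjoint sets
$I_m$ of $v_m$-mass at least $K$, and to let $D_m$ be the restriction of $v_m$ to
$I_m$, normalized to have trace one.

The sequence $v_m$ is nondecreasing and at most $1$. It equals $1/(\alpha_m\sigma_a)$ on an
initial interval and $1/\beta_m$ on the complementary final interval. One of these
has mass at least $25K$. Select it, and call $m$ \emph{initial} or \emph{final}
accordingly. By monotonicity, the masses of the odd and the even indices in the
selected interval differ by at most $1$, so each is at least $12K$.

Treat the final $m$ in increasing order. Build $I_m$ from unused odd indices of its
interval, stopping as soon as the mass reaches $K$, so that it is at most $2K$. The
earlier sets have at most $\sum_{l<m}2K\beta_l\le10K\beta_m$ elements in total. They
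therefore have $v_m$-mass at most $10K$, and enough remains.

Treat the initial $m$ in decreasing order in the same way, using even indices. The
sum of $1/\sigma_a$ over the earlier sets is at most
$\sum_{l>m}2K\alpha_l\le10K\alpha_m$. Again they have $v_m$-mass at most $10K$.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Scale $X$ so that $\Phi_r(\sigma)=\delta:=1/(400K)$. We must show $d_r(X)\le C$. Write
$\tau_j=\sigma_{r+j}$ for $j\ge1$. Delete from the singular value decomposition of $X$
all terms with $\tau_j\le1$. This changes each entry by at most $1$. If no $\tau_j$
remains we are done. From now on $X$ is the truncated matrix and $j$ ranges over
indices with $\tau_j>1$.

We will find a subspace $\mathcal Z$ of codimension at most $r$ such that
\begin{equation}\label{eq:goal}
\|Xz\|_\infty\le C\|z\|_1\qquad\text{for all }z\in\mathcal Z.
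\end{equation}
By the Hahn--Banach theorem, each row of $X$ is then within $C$, in $\|\cdot\|_\infty$, of a
vector in $\mathcal Z^\perp$. These vectors form a matrix of rank at most $r$.

\emph{Step 1: using the formula.}
Put $t_j=\tau_j^2\log(1+j/\tau_j^2)$. We claim that
\begin{equation}\label{eq:cap}
\Lambda\bigl(\min\{\tau_j,\sqrt j\},\,t_j\bigr)\ge1/(2\delta).
\end{equation}
With $\alpha=\min\{\tau_j,\sqrt j\}$, the left side equals $1/(\alpha h_i)+q/t_j$ for some
$0\le i\le r$, where $q=r-i$. For this $i$ and $k=r+j$, one of the four terms
in~\eqref{eq:Phi} is at most $\delta$, and it is not the first. If it is the second or
third, then $\alpha h_i\le\delta$ and~\eqref{eq:cap} holds. Otherwise $q\ge1$ and
$\tau_j^2\log(1+j/q)\le\delta^2q$. Suppose that $q\le t_j/(2\delta)$, and put $x=j/\tau_j^2$.
Since $\log(1+x)\le x/\sqrt{1+x}$, we have $j/q\ge2\delta\sqrt{1+x}$. By concavity of the
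logarithm,
\[
\tfrac12\delta t_j\ge\delta^2q\ge\tau_j^2\log\bigl(1+2\delta\sqrt{1+x}\bigr)
\ge2\delta\tau_j^2\log\bigl(1+\sqrt{1+x}\bigr)\ge\delta t_j.
\]
This is false, so $q>t_j/(2\delta)$ and~\eqref{eq:cap} holds.

\emph{Step 2: grouping the $\tau_j$.}
Let $s\ge1$ be the largest $j$ with $\tau_j^2\ge j$. Then $t_s\ge s/2$, and for $j>s$ we have
$\tau_j^2<s+1\le\min\{j,2s\}$. For $j>s$ put $t_j^*=\max\{s,t_{s+1},\dots,t_j\}$.
Inequality~\eqref{eq:cap} at index $s$ gives $\Lambda(2\sqrt s,s)\ge1/(4\delta)$. Using this
if $t_j^*=s$, and~\eqref{eq:cap} at the index attaining the maximum otherwise, we get
\begin{equation}\label{eq:cap2}
\Lambda(\sqrt s,s)\ge1/(4\delta),\qquad\Lambda(\tau_j,t_j^*)\ge1/(4\delta)\quad(j>s).
\end{equation}
Let $J_0=\{1,\dots,s\}$, $\alpha_0=\sqrt s$, and $\beta_0=s$. Split the indices $j>s$, if there
are any, into consecutive intervals $J_1,\dots,J_M$ with first elements $j_m$. Here
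$j_1=s+1$, and $j_{m+1}$ is the least $j$ with both $\tau_j\le\tau_{j_m}/2$ and
$t_j^*\ge2t_{j_m}^*$. For $m\ge1$ put $\alpha_m=\tau_{j_m}$ and $\beta_m=\max_{j\in J_m}t_j^*$.

We check the hypotheses of Lemma~\ref{lem:alloc}. Let $m\ge1$ and let $j$ be the last
element of $J_m$, so that $\beta_m=t_j^*$. Either $\alpha_m<2\tau_j$ or $\beta_m<2t_{j_m}^*$. By
\eqref{eq:cap2}, at $j$ or at $j_m$ respectively, $\Lambda(\alpha_m,\beta_m)\ge1/(8\delta)=50K$.
The same bound holds for $m=0$. Next, $\alpha_1\le\sqrt2\alpha_0$ and $\alpha_{m+1}\le\alpha_m/2$
for $m\ge1$. The $\beta_m$ are nondecreasing, and
$\beta_{m+2}\ge t^*_{j_{m+2}}\ge2t^*_{j_{m+1}}\ge2\beta_m$. This gives both summation
conditions, and we obtain $I_m$, $D_m$, and $\Sigma_m$. We also note that
\begin{equation}\label{eq:few}
\sum_{m\ge1}\alpha_m^2\le3s,\qquad M\le s\le\beta_m.
\end{equation}
Here $M\le s$ holds because, if $M\ge1$, then $\alpha_M>1$ forces $4^{M-1}<\alpha_1^2<s+1$.

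Let $U_m,V_m$ contain the left and right singular vectors of $X$ with indices in $I_m$.
Let $U_m',V_m'$ contain those with indices $r+j$ for $j\in J_m$. For $m\ge1$ put
$B_m=V_m'\diag(\tau_j:j\in J_m)$, so that $\|B_m\|_2=\alpha_m$.

\emph{Step 3: sets of small width.}
For $m\ge1$ define weights and norms by
\[
\omega_{lm}^2=\sum_{j\in J_m}(V_m')_{lj}^2+\frac{\alpha_m^2}s,\qquad
\|z\|_{(m)}=\sum_l\omega_{lm}|z_l|.
\]
By~\eqref{eq:few}, $\sum_m\omega_{lm}^2\le4$ for each $l$. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\Bigl(\sum_{m\ge1}\|z\|_{(m)}^2\Bigr)^{1/2}\le2\|z\|_1.
\end{equation}
Let $S_m$ be the set of unit vectors of the form $B_m^Tz$ with $\|z\|_{(m)}\le1$. Let $S_0$ be
the unit sphere of $\R^s$. We claim that $w(S_m)\le4\sqrt{\beta_m}$, which is clear for $m=0$.

For $m\ge1$ let $\mathcal K=\{x:|(B_mx)_l|\le\sqrt{8\beta_m}\,\omega_{lm}\text{ for all }l\}$.
Let $f(v)=e^{-4\beta_m/v}$, with $f(0)=0$. On the interval $[0,2\beta_m]$, which contains
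$\tau_j^2$ for all $j\in J_m$, the function $f$ is convex and at most $e^{-2}$. The vector $g$
violates the $l$th constraint of $\mathcal K$ with probability at most $f(v_l)$, where
$v_l=\sum_j\tau_j^2(V_m')_{lj}^2/\omega_{lm}^2$. The coefficients of the $\tau_j^2$ in this sum
add up to at most $1$. By Jensen's inequality, and then $\beta_m\ge t_j$ and $\tau_j\le\alpha_m$,
\[
\sum_lf(v_l)\le\frac s{\alpha_m^2}\sum_{j\in J_m}f(\tau_j^2)
\le\frac s{\alpha_m^2}\sum_{j\ge1}\Bigl(1+\frac j{\alpha_m^2}\Bigr)^{-4}\le\frac s3.
\]
So $\Prob\{g\in\mathcal K\}\ge e^{-2s/3}$ by (G5). Applying (G1) to $-\dist(\cdot,\mathcal K)$
gives $\E\dist(g,\mathcal K)\le\sqrt{4s/3}$. Since $|y^Tx|\le\sqrt{8\beta_m}$ for $y\in S_m$ and
$x\in\mathcal K$, we conclude that $w(S_m)\le\sqrt{8\beta_m}+\sqrt{4s/3}\le4\sqrt{\beta_m}$.

\emph{Step 4: the subspace.}
For $\Gamma=(\Gamma_m)$ with $\Gamma_m\in\R^{I_m\times J_m}$, put
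\[
L_0(\Gamma)=\sqrt s\,U_0\Sigma_0D_0\Gamma_0,\qquad
L_1(\Gamma)=\sum_{m\ge1}U_m\Sigma_mD_m\Gamma_mB_m^T.
\]
The $U_m$ have orthogonal ranges and $\|\Sigma_mD_m\|_2\le1/\alpha_m$. So $(L_0,L_1)$ is a
contraction in the Frobenius norm. Let $\psi$ be a clipping map for it, and let $G$ be the
value of $\psi$ given by Lemma~\ref{lem:detect}. All entries of $L_0(G)$ and $L_1(G)$ are
bounded by $20\pi$. Taking $\cM=\{0\}$ and $z=0$ in that lemma shows that $D_0G_0$ has rank $s$.

Let $\mathcal Z$ consist of the vectors $z$ such that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $z$ is orthogonal to the right singular vectors with indices in
$\{1,\dots,r+s\}\setminus\bigcup_mI_m$;
\item $V_0^Tz=D_0G_0y_0$ for some $y_0\in\R^s$;
\item $V_m^Tz=D_mG_my_m$ for every $m\ge1$, where $y_m=B_m^Tz$.
\end{enumerate}
These are at most $r+s-\sum_m|I_m|$, $|I_0|-s$, and $\sum_{m\ge1}|I_m|$ linear conditions,
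respectively. So $\mathcal Z$ has codimension at most $r$. For $z\in\mathcal Z$,
\[
Xz=s^{-1/2}L_0(G)y_0+L_1(G)z+\sum_{m\ge1}U_m'y_m.
\]
Since $\|y_0\|_1\le\sqrt s\,\|y_0\|$, it follows that
\[
\|Xz\|_\infty\le20\pi\|y_0\|+20\pi\|z\|_1+\Bigl(\sum_{m\ge1}\|y_m\|^2\Bigr)^{1/2}.
\]
Let $\cM$ be the set of $m$ with $y_m\ne0$ and $y_m/\|y_m\|\in S_m$. It contains $0$ unless
$y_0=0$. By Lemma~\ref{lem:detect}, $\sum_{m\in\cM}\|y_m\|\le80\pi\|z\|_1$. For $m\ge1$ outside
$\cM$, the definition of $S_m$ gives $\|y_m\|\le\|z\|_{(m)}$. By~\eqref{eq:mink}, these terms
contribute at most $2\|z\|_1$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Examples}\label{sec:examples}
We now evaluate $\Phi_r$, beginning with a flat spectrum.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The quantity $\Phi_r$ does not decrease if singular values are increased or appended. So it
suffices to evaluate it at $\sigma_1=\cdots=\sigma_n=1$, and an $n\times n$ matrix with this
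spectrum is orthogonal. The pair $(i,k)=(0,n)$ gives $\min\{1,\sqrt{\log(n/r)/r}\}$. For a
general pair, the first term in~\eqref{eq:Phi} is $1$. If $i\le r/2$, the fourth is at most
$2\sqrt{\log(n/r)/r}$. If $i>r/2$, then $h_i\le2/r$, and the smaller of the second and third
is at most $2\sqrt{\min\{r,n-r\}}/r\le3\sqrt{\log(n/r)/r}$.
\end{proof}

The formula simplifies if one gives up either a logarithm or a constant factor in the rank.

\begin{corollary}\label{cor:simple}
Let $\Psi_r=\max_{r<k\le n}\sigma_k\min\{1,\sqrt{\log(k/r)/r}\}$. Then
\[
c\,\Psi_r\le E_r(\sigma)\le C\sqrt{h_r\sigma_{r+1}\log n},
\qquad\text{and}\qquad E_{4r}(\sigma)\le C\,\Psi_r\quad\text{if }4r<n.
\]
\end{corollary}
\begin{proof}
The first inequality comes from the terms with $i=0$. For the second, let $(i,k)$ attain
$\Phi=\Phi_r(\sigma)$. The second and fourth terms give
$1/h_r\le1/h_i+(r-i)/\sigma_k\le\sigma_k(1+\log n)/\Phi^2$. For the third, consider a pair
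$(i,k)$ in $\Phi_{4r}$. If $i\le3r$, the smaller of the first and fourth terms is at most
$\Psi_r$. If $i>3r$, then $h_i\le\sigma_{2r}/r$, and the second term is at most
$\sigma_{2r}/\sqrt r\le C\Psi_r$.
\end{proof}

Here is what these results give for three rates of decay.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \emph{Logarithmic decay.} Let $(\sigma_k)$ be an infinite nonincreasing positive
sequence. Then $E_r(\sigma_1,\dots,\sigma_n)=\mathcal O(r^{-1/2})$ uniformly in $n$ if and only
if $\sigma_k=\mathcal O((\log k)^{-1/2})$. Both directions follow from
Corollary~\ref{cor:simple}; for necessity, take $r=\lceil\log k\rceil$. This is exactly the
decay needed to remove the factor $\log n$ from the rank bound of~\cite[Thm.~1.0]{UT}.
\item \emph{Polynomial decay.} If $\sigma_k=k^{-p}$ with $p>0$ and $n\ge2r$, the corollary shows
that $E_r(\sigma)$ has order $r^{-p-1/2}$, with constants depending on $p$.
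\item \emph{Geometric decay.} Let $\sigma_k=e^{-k/L}$, where $L$ is an integer with
$1\le L\le\min\{r,n-r\}$. A constant factor in the rank now changes the error
exponentially, so we use Theorem~\ref{thm:main} itself. It gives
$E_r(\sigma)\asymp\sigma_r/\sqrt L$. The lower bound is Lemma~\ref{lem:diag} with $k=r+L$. For
the upper bound, if $r-i\le L/2$, then $h_i\le C\sigma_r/L$ and we use the second term
of~\eqref{eq:Phi}. Otherwise the fourth term is at most
$2\sigma_k\sqrt{k-r}/L\le C\sigma_r/\sqrt L$.
\end{itemize}

\section*{Conclusion}
Up to an absolute constant, $\Phi_r(\sigma)$ is the best bound on the entrywise distance to
rank $r$ that can be stated in terms of singular values. If only the spectral norm is
known, the rank found by Udell and Townsend has the right order for
$n^{-0.49}\le\epsilon\le c$. Any further improvement must use information about the singular
vectors. Our hard matrices come from a probabilistic construction, and the argument does
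not determine the $\epsilon$-rank of the identity. We have also not given an efficient
algorithm that attains the upper bound.

\end{document}
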